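# How Much Ground Truth Does Data Fusion Need? A Trichotomy for Models with Source Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study data fusion when source reliability depends on $d$ features, as in SLiMFast, and ask how many labeled objects an efficient algorithm needs. We answer this up to constant factors for every fixed, correctly specified log-linear model with bounded parameters and boundedly many sources per object. Features and source overlap are arbitrary, and the labeled objects are drawn at random.

When the unlabeled reports determine the parameters, exhaustive search needs no labels. An efficient algorithm needs $0$, $\Theta(d/\varepsilon)$ or $\Theta(d/\varepsilon^2)$ labels to reach error $\varepsilon$, and the geometry of the model for a single object decides which. The lower bounds assume the non-uniform Exponential Time Hypothesis. The algorithms need polynomial time and polynomially many objects, except in one subcase of the zero-label class, where both are quasi-polynomial.

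For SLiMFast's binary model, with accuracies bounded away from $1/2$ and $1$, three better-than-random sources per object make ground truth unnecessary. With two, unlabeled reports save an efficient algorithm at most a constant factor in labels in the worst case.

## 1. INTRODUCTION

Data fusion resolves conflicting reports by estimating how reliable each source is. SLiMFast, introduced by Joglekar, Rekatsinas, Garcia-Molina, Parameswaran and Ré [14], models the accuracy of a source as a logistic function of its features. This makes it possible to assess sources that report only once. The feature weights can be learned from *ground truth*, which is expensive, or from agreement among sources, which is free. The central question of [14] is how much ground truth is needed.

**Example 1.** *Two articles report on whether a gene causes a disease. They err independently and have accuracies $A_1$ and $A_2$. The probability that they agree depends only on $(2A_1-1)(2A_2-1)$, so it does not say which article to trust. All articles share the same feature weights, however. A corpus with many kinds of pairs can therefore determine the weights, and with them every accuracy. Can the curator do without labels?*

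**The Role of Overlap.** The analysis in [14] gives two upper bounds. One uses labels alone. The other uses no labels, but assumes that better-than-random sources cover objects uniformly at random. Real sources specialize, so which sources meet may depend on their features. The experiments in [14] suggest a tradeoff among ground truth, density and accuracy, but no lower bound says when labels are unavoidable.

**The Role of Computation.** If the reports determine the weights, there is no statistical need for labels. Recovering the weights may still require solving a hard system of nonlinear equations. We show that labels are then needed for computational reasons, and we determine how many.

*Our Approach.* We examine the *fibres* of a model: the sets of parameters of one object that give the same distribution of reports. For each fixed model we obtain the following.

(1) **A trichotomy.** Suppose the reports determine the weights. If all fibres are convex, no labels are needed. Otherwise, under the non-uniform Exponential Time Hypothesis (ETH), efficient algorithms need $\Theta(d/\varepsilon)$ random labels when distinct points of a fibre stay a fixed distance apart, and $\Theta(d/\varepsilon^2)$ when they do not.

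(2) **A polynomial-time algorithm for arbitrary overlap.** When points of a fibre stay apart, we learn the report distributions of the objects without labels, although no source or feature vector need appear twice. The key is an approximation lemma whose polynomial degree does not depend on the target error.

(3) **A threshold for EM.** In SLiMFast's binary model with log-odds at most $L$ in absolute value, the labeled fraction that rules out spurious fixed points of population expectation maximization (EM) on all instances is $1-(1+o(1))\ln L/L$ as $L\to\infty$.

*Summary of Contributions.* Section 2 defines the setting, and Section 3 gives the classification and the algorithms. Section 4 states the guarantees, and Section 5 applies them to SLiMFast. All proofs are in the appendix.

## 2. PRELIMINARIES

A *panel* describes one kind of object. It consists of:

- finite sets $X$ of report patterns and $Y$ of true values;
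- a statistic $\phi:X\times Y\to\mathbb Q^r$ such that $u\cdot\phi$ is nonconstant for every $u\ne0$;
- a parameter set $\Theta\subset\mathbb R^r$ that is a finite union of compact, full-dimensional boxes with rational corners.

For $u\in\mathbb R^r$ put
$$p_u(x,y)=\exp\big(u\cdot\phi(x,y)-A(u)\big),\qquad \Psi(u)=\Big(\sum_y p_u(x,y)\Big)_{x\in X},$$
where $A$ is the normalizer. Thus $\Psi(u)$ is the distribution of the reports. The map $\Psi$ is analytic and globally Lipschitz.

A *fusion model* is a finite list of panels. Constants $c,C>0$, including those in exponents, depend only on the model and may change from line to line. We write $|\cdot|$ for the Euclidean norm.

**Example 2.** *The* voting panel *with $k$ sources has $Y=\{\pm1\}$, $X=\{\pm1\}^k$ and $\phi_i=\mathbb 1[x_i=y]$. The truth is uniform, and source $i$ is independently correct with log-odds $u_i$. Its accuracies and posteriors are those of SLiMFast for binary objects. The* copying panel *has three sources and the extra statistic $\mathbb 1[x_2=x_3\ne y]$, as in [14, Appendix D]. Multi-valued objects and confusion matrices also fit the definition.*

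An *instance* has $n$ objects. Object $o$ has a known panel, a known offset $a_o\in\mathbb Q^r$ and a known feature matrix $F_o\in\mathbb Q^{r\times d}$. Weights $\beta\in\mathbb R^d$ give it the parameter
$$u_o(\beta)=a_o+F_o\beta .$$
In a voting panel, the rows of $F_o$ are the features of the sources that report on $o$. The offset, which may be zero, is a feature whose weight is known. In expressions involving $o$, the symbols $\Psi$ and $\Theta$ refer to its panel.

There is an unknown $\beta^*$ with $u_o^*=u_o(\beta^*)\in\Theta$ for all $o$. The pairs $(x_o,y_o)\sim p_{u_o^*}$ are independent. An algorithm sees every $x_o$. It also sees the *labels* $y_o$ of $m$ objects drawn uniformly with replacement. Nothing else is assumed about the features.

We measure parameter estimates and fused values by
$$\mathrm{err}=\frac1n\sum_o|\hat u_o-u_o^*|,\qquad \mathrm{reg}=\frac1n\sum_o\Big(\max_y p_{u_o^*}(y\mid x_o)-p_{u_o^*}(\hat y_o\mid x_o)\Big).$$
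Posteriors are Lipschitz in $u$, so choosing the most probable value under $\hat u_o$ gives $\mathrm{reg}\le C\,\mathrm{err}$. Every upper bound below therefore applies to object values as well.

**Definition 1 (Identifiability).** *Let*
$$\mathrm{misfit}(\beta)=\frac1n\sum_o\Big(|\Psi(u_o(\beta))-\Psi(u_o^*)|+\mathrm{dist}(u_o(\beta),\Theta)\Big).$$
*An instance is $(\varepsilon,\eta)$-identifiable if $\mathrm{misfit}(\beta)\le\eta$ implies that the estimates $u_o(\beta)$ have $\mathrm{err}\le\varepsilon$.*

## 3. THE FUSION FRAMEWORK

### 3.1 The Role of Fibres

A *fibre* of a panel is a set $\{v\in\Theta:\Psi(v)=\Psi(u)\}$ with $u\in\Theta$. The panel is *injective* if every fibre is a single point. It is *separated* if, for some $\rho>0$, any two distinct points of a common fibre are more than $\rho$ apart. Injective panels are separated.

**Definition 2 (Type).** *A fusion model has* type 0 *if all fibres of all its panels are convex. Otherwise it has* type 1 *if all its panels are separated, and* type 2 *if some panel is not.*

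The type does not depend on the features or on $d$.

### 3.2 Learning from Reports

We first estimate $\Psi(u_o^*)$ for each object. Polynomial regression on the features would do this, but the standard approximation bound calls for degree of order $\log(1/\zeta)$ to reach error $\zeta$. We instead keep the degree fixed and regress repeatedly within groups that share a current estimate. This scheme comes from boosting [15, 11]. Our contribution is to show that, on any separated panel, a fixed degree halves the error in each round, up to sampling and rounding noise.

**Algorithm 1: Level-Set Regression** (degree $p$, tolerance $\zeta$)

1. Fix a $\zeta$-net of the probability simplex of each panel. Start with arbitrary net points $h_o$.
2. Group the objects by their panel and their value $h_o$. Let $V$ be the space of real functions on objects that agree, on each group, with a polynomial of degree at most $p$ in the entries of $(a_o,F_o)$.
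3. Compute a basis $q_1,\dots,q_D$ of $V$ that is orthonormal for the uniform distribution on objects, with each $q_l$ supported on one group.
4. Draw $N=\lceil D/\zeta^2\rceil$ objects $o_i$ uniformly. With $e(x)$ the indicator vector of $x$, compute
$$g_o=\sum_{l=1}^D q_l(o)\,\frac1N\sum_{i=1}^N q_l(o_i)\,e(x_{o_i}).$$
5. Project $g_o$ onto the simplex and round it to the net. This is the new $h_o$.
6. Perform steps 2–5 a total of $\lceil\log_2(2/\zeta)\rceil$ times.

The output gives each object a set of candidate parameters. Let $\xi=\sqrt\zeta$, let $\Gamma\subset\Theta$ be a $\xi$-net, and let $\Lambda\ge1$ be a Lipschitz constant of every $\Psi$. Put
$$S_o=\{v\in\Gamma:|\Psi(v)-h_o|\le2\Lambda\xi\}.\tag{1}$$
If this set is empty, replace it by one arbitrary point of $\Gamma$.

### 3.3 Combining Reports and Labels

SLiMFast's optimizer chooses one learning method for the whole instance. Ours makes the choice for each object.

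**Algorithm 2: The Optimizer**

1. Compute the sets $S_o$ from the reports.
2. Fit $\beta$ to the labeled objects alone, by projected stochastic gradient descent on $-\log p_{u_o(\beta)}(x_o,y_o)$ (Appendix B.2). Call the fitted parameters $\tilde u_o$.
3. If the panel of $o$ is separated, output the point of $S_o$ nearest to $\tilde u_o$. Otherwise output $\tilde u_o$.

Both algorithms consist of linear algebra, evaluations of the exponential function and convex programs. They run in time polynomial in the input size under the conditions on $n$ stated below. We suppress numerical rounding errors in their analysis.

## 4. GUARANTEES AND LOWER BOUNDS

### 4.1 Overview of the Guarantees

The table shows how many labels are needed for error $\varepsilon$ on identifiable instances. The lower bounds assume non-uniform ETH.

| Type | Fibres | Unlimited computation | Efficient computation |
|---|---|---|---|
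| 0 | all convex | 0 | 0 |
| 1 | not all convex, separated | 0 | $\Theta(d/\varepsilon)$ |
| 2 | not all convex, not separated | 0 | $\Theta(d/\varepsilon^2)$ |

The last entry is attained by step 2 of Algorithm 2, which ignores all unlabeled reports. Below, $\varepsilon,\eta,\zeta\in(0,1/2]$.

### 4.2 Guarantees for the Algorithms

The two results in this subsection do not assume identifiability.

**Theorem 1.** *Let $O'$ be the set of objects whose panel is separated or has constant $\Psi$. There is a degree $p$, depending only on the model, such that for $n\ge(d/\zeta)^C$ Algorithm 1 satisfies*
$$\mathbb E\,\frac1n\sum_{o\in O'}|h_o-\Psi(u_o^*)|\le8\zeta .$$
*With degree $O(\log(1/\zeta))$ and $n\ge(2d)^{C\log(1/\zeta)}$, the same bound holds with the sum over all objects.*

**Theorem 2.** *Let $\pi_1$ be the fraction of objects whose panel is separated but not injective. Let $\pi_2$ be the fraction whose panel is not separated. If $n\ge(d/\varepsilon)^C$, then Algorithm 2, with a suitable $\zeta$ polynomial in $\varepsilon$, satisfies*
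$$\mathbb E\,\mathrm{err}\le C\left(\varepsilon+\min\Big\{\pi_1,\frac dm\Big\}+\min\Big\{\pi_2,\sqrt{\frac{\pi_2d}{m}}\Big\}\right).$$
*For $m=0$ the two minima are read as $\pi_1$ and $\pi_2$.*

### 4.3 The Trichotomy

An algorithm *succeeds* on an instance if it achieves $\mathrm{err}\le\varepsilon$ with probability at least $2/3$.

**Theorem 3.** *Fix a fusion model of type $\tau$.*

*(a) Exhaustive search without labels succeeds on every $(\varepsilon,\eta)$-identifiable instance with $n\ge Cd/\eta^5$.*

*(b) If $\tau=0$, a polynomial-time algorithm without labels succeeds on every $(\varepsilon,\eta)$-identifiable instance with $n\ge(2d)^{C\log(1/\eta)}$. If each panel is injective or has constant $\Psi$, then $n\ge(d/\eta)^C$ suffices.*

*(c) If $\tau\in\{1,2\}$, a polynomial-time algorithm with $m\ge Cd/\varepsilon^\tau$ labels succeeds on every instance with $n\ge(d/\varepsilon)^C$.*

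*(d) Let $\tau\in\{1,2\}$ and assume non-uniform ETH. Let $\varepsilon=\varepsilon(d)\le c$ and $n=n(d)$ satisfy $d^2/\varepsilon^2\le n\le2^{cd}$. Then no randomized algorithm with running time $2^{cd}$ and $m\le cd/\varepsilon^\tau$ labels succeeds, for all large $d$, on all $(\varepsilon,\varepsilon^C/d)$-identifiable instances with $n$ objects.*

In types 1 and 2, a constant factor in the number of labels thus separates polynomial time from exponential time. The hard instances have structured overlap, so they do not conflict with the guarantee in [14] for uniformly random coverage.

## 5. APPLICATION TO SLiMFast

### 5.1 Density, Accuracy and Copying

Fix rationals $0<\alpha<L$ and let $I=[\alpha,L]$. Call a source *reliable* if its log-odds lie in $I$, and *misleading* if they lie in $-I$.

**Corollary 1.**

*(i) Suppose the model consists of voting panels with at least three sources, each reliable or misleading, and a strict majority on each object is reliable. Then the model has type 0. Algorithm 2 succeeds without labels on every instance with $n\ge(d/\varepsilon)^C$.*

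*(ii) If the majority condition in (i) is dropped, the model has type 1.*

*(iii) Any model containing the voting panel with two reliable sources has type 2.*

*(iv) Any model containing a copying panel has type 2.*

*In (ii) and (iii), Theorem 3(d) also holds with $\mathrm{reg}$ in place of $\mathrm{err}$. In (iii) it holds even when all offsets are zero.*

So in the worst case the curator of Example 1 needs as many labels, up to a constant factor, as if the unlabeled corpus did not exist. A third independent article on each object removes the need for labels. A third article that may copy the second does not.

### 5.2 Expectation Maximization

We finally ask how much ground truth makes EM safe from every starting point. We consider the population iteration with the standard soft E-step; the implementation described in [14] uses hard assignments. Given current weights $\beta$, set
$$Q_o(x,y)=\Psi(u_o^*)(x)\;p_{u_o(\beta)}(y\mid x).$$
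With a fraction $\gamma$ of objects labeled, the next iterate maximizes over $\beta'$
$$\sum_o\Big(\gamma\,\mathbb E_{p_{u_o^*}}\log p_{u_o(\beta')}+(1-\gamma)\,\mathbb E_{Q_o}\log p_{u_o(\beta')}\Big).$$

**Theorem 4.** *Consider voting panels of any sizes whose true log-odds lie in $[-L,L]$.*

*(a) If $\gamma>L/(L+\ln(1+L))$, then on every instance every fixed point of EM has $u_o(\beta)=u_o^*$ for all $o$.*

*(b) Fix $\theta>0$. For all large $L$ there is an instance with one feature and three sources per object, with log-odds in $[1,L]$, that has the following property. Whenever $1/2\le\gamma\le1-(1+\theta)\ln L/L$, there is an interval of weights that EM never leaves. Every weight in it gives an unlabeled object the wrong value with probability $1/(1+e)$. The true weight errs with probability at most $e^{-L}$.*

The instance in (b) falls under Corollary 1(i), where Algorithm 2 needs no labels at all.

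## 6. RELATED WORK

The closest work falls into four groups.

**Data fusion and crowdsourcing.** Our model and question come from [14]. With one parameter per worker, Zhang et al. [21] analyze spectrally initialized EM, and Bonald and Combes [3] estimate accuracies from triples of workers. Ma et al. [17] characterize the overlap graphs that make accuracies identifiable. These methods observe each worker many times, whereas here each source may report once. Chen et al. [6] compare labeled and unlabeled data for moment estimators under misspecification.

**Semi-supervised learning.** Using unlabeled data to narrow the candidates and labels to choose among them goes back to Castelli and Cover [5]. Göpfert et al. [12] study when unlabeled data improve statistical rates. Azar and Nadler [1] study computational tradeoffs for sparse Gaussian classification. Corduneanu and Jaakkola [7] trace EM fixed points as the weight on labels varies, and Sula and Zheng [19] study the effect of labels on the convergence rate. We know of no earlier classification of the efficient label complexity of feature-based fusion models.

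**Learning with a nonlinear link.** Kalai [15] and Kakade et al. [16] learn monotone functions of one linear form. Algorithm 1 follows the level-set boosting of Globus-Harris et al. [11], whose analysis assumes a weak learning condition. Lemma 1 below proves a condition of this kind for several linear forms, with local injectivity in place of monotonicity.

**Computational lower bounds.** Decatur, Goldreich and Ron [8] showed that efficient learners can need extra examples. Encoding bits in a two-fold ambiguity is familiar from the hardness of mixed linear regression [20]. Simulating weak advice at a small exponential cost appears in Ghoshal, Makarychev and Makarychev [10]. We combine these ideas for an arbitrary nonconvex fibre.

## 7. CONCLUSION

Under non-uniform ETH, the fibres of a fusion model determine how many random labels efficient algorithms need. Three questions remain open. Our polynomial exponents depend on the model, including its accuracy range, and we do not know whether they must. The general type 0 algorithm uses quasi-polynomially many objects. Finally, our lower bounds do not cover a learner that chooses which objects to label.

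# APPENDIX

## A. BACKGROUND

For each panel fix a cube $B\supseteq\Theta$. For a family $f=(f_o)$ write $\|f\|^2=\frac1n\sum_o|f_o|^2$. Put $\psi_o=\Psi(u_o^*)$.

**Fact 1 (Łojasiewicz inequality [2]).** *Let $f,g$ be continuous subanalytic functions on a compact subanalytic set, and suppose $g$ vanishes wherever $f$ does. Then $|g|^s\le C|f|$ for some $C$ and some integer $s\ge1$. Also, a compact subanalytic subset of $\mathbb R$ is a finite union of points and intervals.*

The functions to which we apply this are built from analytic maps, norms, sums and the distance to $\Theta$, so they are subanalytic. For a separated panel, Fact 1 gives $\nu>0$ and $s$ with
$$|\Psi(u)-\Psi(v)|\ge\nu|u-v|^s\qquad\text{for }u,v\in\Theta,\ |u-v|\le\rho .\tag{2}$$
For an injective panel, (2) holds for all $u,v\in\Theta$.

**Fact 2 (Polynomial approximation).** *A smooth function on a cube is a limit of polynomials in every $C^k$ norm. A function analytic near the cube has polynomial approximations of degree $O(\log(1/\zeta))$ with uniform error $\zeta$.*

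These are the classical theorems of Weierstrass and Bernstein [9], applied in each coordinate.

*Non-uniform ETH* states that, for some $\kappa_0>0$, 3-SAT on $N$ variables has no circuits of size $O(2^{\kappa_0N})$. A *clause system* has unknowns $b\in\{0,1\}^d$ and at most $d$ equations $G_i(b)=0$. Each $G_i$ has the form $z_1+z_2+z_3-1-b_j-2b_k$, where each $z$ is an unknown or one minus an unknown.

**Fact 3.** *Under non-uniform ETH there is $\kappa>0$ such that no randomized circuits of size $O(2^{\kappa d})$ solve every uniquely solvable clause system with probability at least $1/2$.*

*Proof.* By [4], if Unique 3-SAT can be solved in time $2^{\delta N}$ for every $\delta>0$, then so can 3-SAT. The sparsification lemma [13] writes a 3-CNF, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ 3-CNFs on the same variables, each with $O_\delta(N)$ clauses. This introduces no new solutions. Both reductions apply to circuits, and randomness can be removed from circuits at polynomial cost. So uniquely satisfiable 3-CNFs of some fixed clause density require exponential size.

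Give each clause two new unknowns $b_j,b_k$. Its equation has exactly one solution in them if the clause is satisfied, and none otherwise. This yields a uniquely solvable clause system with $d=O(N)$. ∎

**Sampling convention.** When an algorithm draws $M$ objects with replacement, we first analyze an ideal experiment in which every draw yields a fresh pair $(x,y)$. The real and ideal experiments can be coupled to agree unless an object is drawn twice. That event has probability at most $M^2/n$.

## B. PROOFS

### B.1 Proof of Theorem 1

**Lemma 1 (Relative approximation).** *For a separated panel there is an integer $p$ with the following property. For every $h\in\mathbb R^X$, some polynomial map $P_h$ of degree at most $p$ satisfies*
$$|P_h(u)-\Psi(u)|\le\tfrac12|h-\Psi(u)|\qquad\text{for all }u\in\Theta .$$

*Proof.* Write $\Theta$ as a union of nonempty compact sets $\Theta_1,\dots,\Theta_J$ of diameter at most $\rho$, chosen independently of $h$. Let $v_j$ minimize $|\Psi-h|$ on $\Theta_j$. For $u\in\Theta_j$, the triangle inequality and (2) give
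$$|\Psi(u)-h|\ge\tfrac12|\Psi(u)-\Psi(v_j)|\ge\tfrac\nu2|u-v_j|^s.\tag{3}$$

For each coordinate $i$, list the $i$-th coordinates of $v_1,\dots,v_J$, each $s$ times. Let $\mathcal I$ be tensor-product Hermite interpolation at these nodes. For smooth $f$, the polynomial $\mathcal If$ has degree less than $Js$ in each variable. All derivatives of $f-\mathcal If$ of order less than $s$ vanish at each $v_j$.

The coefficients of $\mathcal If$ in Newton form are mixed divided differences of $f$. By the Hermite–Genocchi formula they are bounded by $\|f\|_{C^{rJs}(B)}$, even when nodes coincide. Hence $\|f-\mathcal If\|_{C^s(B)}\le C\|f\|_{C^{rJs}(B)}$, uniformly in the nodes. Taylor's theorem then gives a constant $C_1$, independent of $h$, with
$$|(f-\mathcal If)(u)|\le C_1\|f\|_{C^{rJs}(B)}\,|u-v_j|^s\qquad(u\in B,\ j\le J).$$

By Fact 2, choose a polynomial map $R$ with $\|\Psi-R\|_{C^{rJs}(B)}\le\nu/(4C_1)$. It does not depend on $h$. Put $P_h=R+\mathcal I(\Psi-R)$. Its degree is at most $\max\{\deg R,rJs\}$, and
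$$|P_h(u)-\Psi(u)|\le\tfrac\nu4|u-v_j|^s.$$
Comparing this with (3) proves the lemma. ∎

In both cases of the theorem, every panel under consideration has polynomials $P_h$ of the stated degree with
$$|P_h(u)-\Psi(u)|\le\tfrac12|h-\Psi(u)|+\zeta\qquad(u\in\Theta).\tag{4}$$
This follows from Lemma 1 for separated panels and is trivial for constant $\Psi$. For logarithmic degree it follows from Fact 2. Groups do not mix panels, so we may restrict all sums in norms to the objects under consideration.

Condition on the past at the start of a round. Let $\Pi$ be orthogonal projection onto $V$, applied to each coordinate. The vector $u_o^*$ is linear in the entries of $(a_o,F_o)$, and $h_o$ is constant on each group. So every coordinate of $o\mapsto P_{h_o}(u_o^*)$ lies in $V$. By (4),
$$\|\Pi\psi-\psi\|\le\tfrac12\|h-\psi\|+\zeta .$$

In the ideal experiment, the coefficient of $q_l$ in $g$ is an unbiased estimate of its coefficient in $\Pi\psi$. Its total variance is at most $\mathbb E\,q_l(o)^2/N=1/N$. Thus $\mathbb E\|g-\Pi\psi\|^2\le D/N\le\zeta^2$.

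Projection onto the simplex does not increase the distance to $\psi_o$, and rounding adds at most $\zeta$. Therefore
$$\mathbb E\|h^{\rm new}-\psi\|\le\tfrac12\,\mathbb E\|h-\psi\|+3\zeta .$$
The initial error is at most $2$, so the final expected error is at most $7\zeta$.

There are at most $\zeta^{-C}$ groups, so $D\le\zeta^{-C}(Cd)^p$. The assumed bounds on $n$ make the probability of a repeated draw at most $\zeta/2$. This adds at most $\zeta$ to the expected error. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *If $m\ge1$ and $n\ge m^3$, step 2 of Algorithm 2 gives $\tilde u_o\in B$ with $\mathbb E\|\tilde u-u^*\|^2\le Cd/m$.*

*Proof.* This is the standard stochastic approximation argument [18]. Discard the directions annihilated by all $F_o$, and change basis so that $\frac1n\sum_oF_o^\top F_o$ is the identity. Let $\mathcal K$ be the polytope $\{\beta:u_o(\beta)\in B\text{ for all }o\}$, which contains $\beta^*$. Our assumption on $\phi$ gives $\nabla^2A\succeq\lambda\,\mathrm{Id}$ on $B$ for some $\lambda>0$.

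Start at any $\beta_1\in\mathcal K$. For the $t$-th labeled object $o$, compute
$$g_t=F_o^\top\big(\nabla A(u_o(\beta_t))-\phi(x_o,y_o)\big),$$
and let $\beta_{t+1}$ be the projection of $\beta_t-g_t/(\lambda t)$ onto $\mathcal K$. Output $\tilde u_o=u_o(\beta_{m+1})$.

In the ideal experiment, conditionally on $\beta_t$,
$$\mathbb E\,g_t\cdot(\beta_t-\beta^*)\ge\lambda|\beta_t-\beta^*|^2,\qquad \mathbb E|g_t|^2\le C\,\mathrm{tr}\Big(\frac1n\sum_oF_o^\top F_o\Big)\le Cd .$$
So $e_t=\mathbb E|\beta_t-\beta^*|^2$ obeys $e_{t+1}\le(1-2/t)e_t+Cd/(\lambda t)^2$. Induction gives $e_{t+1}\le Cd/(\lambda^2t)$. Finally $\|\tilde u-u^*\|=|\beta_{m+1}-\beta^*|$, and repeated draws add at most $Cm^2/n\le C/m$. ∎

Call $o$ *good* if $|h_o-\psi_o|\le\xi$. By Markov's inequality, the objects that are covered by Theorem 1 and are not good make up an expected fraction at most $8\xi$ of all objects. For good $o$, definition (1) implies
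$$\mathrm{dist}(u_o^*,S_o)\le\xi,\qquad|\Psi(v)-\psi_o|\le3\Lambda\xi\quad\text{for all }v\in S_o.\tag{5}$$

Choose $\xi=c\varepsilon^s$, with $s$ the largest exponent in (2) and $c$ small enough that $\xi\le\rho/3$. Use at most $\lceil d/\varepsilon^2\rceil$ labels. This changes the claimed bound by $O(\varepsilon)$ and ensures $n\ge m^3$. Every object has error at most $C$, so separated objects that are not good contribute $O(\varepsilon)$. The other objects fall into three cases.

- **Good, with an injective panel.** By (2) and (5), $|\hat u_o-u_o^*|\le C\varepsilon$.
- **Good, with a separated panel that is not injective.** If $|\tilde u_o-u_o^*|\le\rho/3$, the choice of the nearest candidate gives $|\hat u_o-u_o^*|\le2\rho/3+\xi\le\rho$. Then (2) and (5) give error at most $C\varepsilon$. By Lemma 2, the remaining objects of this case form an expected fraction at most $\min\{\pi_1,Cd/m\}$.
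- **A panel that is not separated.** These objects contribute at most $\min\{C\pi_2,\sqrt{\pi_2}\,\|\tilde u-u^*\|\}$, by Cauchy–Schwarz.

Adding the contributions and applying Lemma 2 proves the theorem. ∎

### B.3 Proof of Theorem 3

**Part (a).** The families $u(\beta)$ form an affine space of dimension at most $d$, and $\|u^*\|\le C$. The part of this space with norm at most $C$ has a $\zeta$-net of size $(C/\zeta)^d$. Keep the net points whose average distance to $\Theta$ is at most $\zeta$. The point nearest to $u^*$ is kept.

Among the kept points, minimize $\frac1n\sum_o|e(x_o)-\Psi(u_o)|^2$. This criterion has bounded independent terms, and its mean is $\|\Psi(u)-\psi\|^2$ plus a constant. If $n\ge Cd\zeta^{-4}\log(1/\zeta)$, Hoeffding's inequality bounds all its deviations on the net by $\zeta^2$ with probability at least $2/3$. The minimizer then has $\|\Psi(u)-\psi\|^2\le(\Lambda^2+2)\zeta^2$, so its misfit is at most $(\Lambda+3)\zeta$. Take $\zeta=\eta/(\Lambda+3)$.

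**Part (b).** Apply Theorem 1 to all objects, with constant degree when each panel is injective or has constant $\Psi$. Find $\hat\beta$ that minimizes, to within $\xi$, the convex function
$$W(\beta)=\frac1n\sum_o\mathrm{dist}\big(u_o(\beta),\mathrm{conv}\,S_o\big).$$
By (5), $\mathbb E\,W(\beta^*)\le C\xi$. Hence $\mathbb E\,W(\hat\beta)\le C\xi$.

Let $u,v_0,\dots,v_r\in\Theta$, and let $\bar v$ be a convex combination of the $v_i$. If all $v_i$ lie in the fibre of $u$, then so does $\bar v$, because fibres are convex. Fact 1, applied jointly in these points and the coefficients, gives an $s$ with
$$|\Psi(\bar v)-\Psi(u)|+\mathrm{dist}(\bar v,\Theta)\le C\Big(\sum_i|\Psi(v_i)-\Psi(u)|\Big)^{1/s}.$$

By Carathéodory's theorem and (5), the misfit term of a good object is at most $C\xi^{1/s}$ everywhere on $\mathrm{conv}\,S_o$. For any other object it is at most $C$ there. The misfit term is Lipschitz, so
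$$\mathbb E\,\mathrm{misfit}(\hat\beta)\le C\xi^{1/s}+C\xi+C\,\mathbb E\,W(\hat\beta)\le C\xi^{1/s}.$$
Take $\xi=(\eta/3C)^s$ and apply Markov's inequality and identifiability.

**Part (c).** Apply Theorem 2 with a small multiple of $\varepsilon$, and then Markov's inequality. In type 1 we have $\pi_2=0$.

**Part (d).** Take a clause system with unique solution $b^*$. We build an instance with $\beta^*=b^*$ whose reports can be simulated without knowing $b^*$.

*Step 1: a test for Boolean values.* Let $\Phi$ be a nonconvex fibre. Some line meets it in a compact set that is not an interval. Let $u^0,u^1$ be the two extreme points of this set. Let $v^0,v^1$ be the endpoints of one of its gaps. For $t\in\mathbb R$ put
$$u^t=u^0+t(u^1-u^0),\qquad v^t=v^0+t(v^1-v^0).$$
If $u^t\in\Phi$, then $t\in[0,1]$. If also $v^t\in\Phi$, then $t\in\{0,1\}$. Therefore
$$\chi(t)=\sum_{w\in\{u^t,v^t\}}\Big(|\Psi(w)-\Psi(u^0)|+\mathrm{dist}(w,\Theta)\Big),$$
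with both terms counted even if the points coincide, vanishes exactly at $0$ and $1$. It grows linearly for large $|t|$. By Fact 1,
$$\chi(t)\le1\ \Longrightarrow\ \mathrm{dist}(t,\{0,1\})\le C\chi(t)^{1/s}.\tag{6}$$

A *test* of an affine function $t(\beta)$ consists of two blocks of $\lfloor\varepsilon^2n/(8d)\rfloor$ objects each, with parameters $u^{t(\beta)}$ and $v^{t(\beta)}$. We test every $\beta_j$ and every $G_i(\beta)/8$. Tests occupy at most a fraction $\varepsilon^2/2$ of the objects. Each block occupies at least a fraction $\varepsilon^2/(16d)$.

*Step 2: the objects that carry the error.* Let $\kappa$ be as in Fact 3. Choose a constant $K$ so large that Hamming balls of radius $8d/K$ have at most $2^{\kappa d/4}$ points. We choose two points $w^0,w^1$ in a common fibre, at distance $\Delta$, and a fraction $\pi\le1/2$ with $\pi\Delta=K\varepsilon$.

- In type 1, take $w^i=u^i$ and $\pi=K\varepsilon/\Delta$.
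- In type 2, use a panel that is not separated. The distances between points in a common fibre form a compact subanalytic set with $0$ as an accumulation point. By Fact 1, this set contains an interval $[0,\Delta_0]$ with $\Delta_0>0$. Take $\pi=1/2$ and $\Delta=2K\varepsilon$.

Both choices are possible for small $\varepsilon$, and both give $\pi\ge\varepsilon^2$. For each $j$, create a *payload block* of $\lfloor\pi n/d\rfloor$ objects with parameter $w^0+\beta_j(w^1-w^0)$. Give all remaining objects the constant parameter $w^0$. At $\beta=b^*$ every parameter lies in its set $\Theta$.

*Step 3: identifiability.* Suppose $\mathrm{misfit}(\beta)\le\varepsilon^{C}/d$. Then every test has $\chi\le16\varepsilon^{C-2}$. If $C$ is large and $\varepsilon$ is small, (6) puts every tested value within $\varepsilon^2$ of $\{0,1\}$.

Round $\beta$ to $b\in\{0,1\}^d$. Each $G_i$ is $6$-Lipschitz in the maximum norm, so $G_i(b)/8$ lies within $2\varepsilon^2<1/8$ of $\{0,1\}$. Since $G_i(b)$ is an integer in $[-4,2]$, it is zero. Hence $b=b^*$, and the error of $\beta$ is $O(\varepsilon^2)\le\varepsilon$. The instance is $(\varepsilon,\varepsilon^C/d)$-identifiable.

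*Step 4: simulation.* The reports of every test object have distribution $\Psi(u^0)$. Those of every other object have distribution $\Psi(w^0)$. We can therefore generate all reports without knowing $b^*$.

We cannot generate the labels exactly. Instead, we draw the label of a test object from $p_{u^0}(\cdot\mid x_o)$ and that of any other object from $p_{w^0}(\cdot\mid x_o)$. An object drawn twice keeps its label.

Let $\mathbb P$ and $\mathbb P'$ be the true and simulated laws of the input. Since $\phi$ is bounded, $\mathrm{KL}(p_u(\cdot\mid x)\,\|\,p_v(\cdot\mid x))\le C|u-v|^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le Cm(\pi\Delta^2+\varepsilon^2)\le C_2\,m\varepsilon^\tau\le C_2\,cd,$$
where $C_2$ depends on $K$ but not on $c$. For an event $E$ with $\mathbb P(E)\ge1/2$, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\frac12\ln(1/\mathbb P'(E))-\ln2$. So for small $c$,
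$$\mathbb P'(E)\ge\tfrac14e^{-2C_2cd}\ge\tfrac14\,2^{-\kappa d/4}.\tag{7}$$

*Step 5: decoding.* Suppose a successful algorithm exists. Let each object in payload block $j$ vote for whichever of $w^0,w^1$ is nearer to $\hat u_o$. Let $\hat b_j$ be the index that wins the vote. A wrong bit contributes at least
$$\frac{\pi}{2d}\cdot\frac12\cdot\frac\Delta2=\frac{K\varepsilon}{8d}$$
to $\mathrm{err}$. So $\mathrm{err}\le\varepsilon$ implies that $\hat b$ is within Hamming distance $8d/K$ of $b^*$.

Run the algorithm on $O(2^{\kappa d/4})$ independent simulated inputs, and search this Hamming ball after each run. By (7), we find $b^*$ with probability at least $1/2$. The circuit size is
$$2^{\kappa d/4}\big(2^{O(cd)}+2^{\kappa d/4}\big)\,\mathrm{poly}(d),$$
which contradicts Fact 3 for small $c$.

*Precision.* The six points $u^i,v^i,w^i$ may be irrational. They do not depend on the clause system, so we hard-wire rational approximations in $\Theta$, and the sampling probabilities, to accuracy $n^{-C'}$. The laws of the reports and labels change by $O(n^{1-C'})$ in total variation, and $\chi(t)$ changes by $O(n^{-C'}(1+|t|))$. The sampling probabilities are bounded below, so the divergence in Step 4 changes by $o(1)$. For large $C'$, all steps remain valid after adjusting constants. ∎

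### B.4 Proof of Corollary 1

In a voting panel put $\mu_i=\tanh(u_i/2)$. Then $\mathbb E\,x_ix_j=\mu_i\mu_j$ for $i\ne j$, and $\Psi(u)=\Psi(-u)$.

**(i) and (ii).** With at least three sources and all $\mu_i\ne0$, we have the familiar triple identity [3]
$$\mu_i^2=\frac{(\mu_i\mu_j)(\mu_i\mu_l)}{\mu_j\mu_l}.$$
The pairwise moments thus determine all magnitudes and relative signs. On $(I\cup-I)^k$, the fibres are exactly the pairs $\{u,-u\}$. These are nonconvex and separated, which proves (ii). The majority condition keeps at most one point of each pair. The panels are then injective, and Theorem 2 with $\pi_1=\pi_2=0$ proves (i).

**(iii).** With two sources, $\Psi$ is a one-to-one function of $\mu_1\mu_2$. For $t>0$ small, the points
$$w^0=(\alpha+t,\alpha),\qquad w^1=(\alpha,\alpha+t)$$
lie in a common fibre and are arbitrarily close. Their midpoint is not in that fibre, because $\ln\tanh$ is strictly concave on $(0,\infty)$.

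**(iv).** Put $z_i=x_iy$. After an invertible linear change of parameters, the density of the copying panel is proportional to $\exp(w_1z_1+w_2z_2+w_3z_3+w_4z_2z_3)$. Its report distribution is in one-to-one correspondence with the three quantities
$$\Pr(x_2=x_3),\qquad\mathbb E[x_1x_2\mid x_2x_3=\pm1]=\tanh w_1\,\tanh(w_2\pm w_3).$$
Take an interior point of $\Theta$ with $w_1\ne0$ and $w_2+w_3\ne0$. As $w_1$ varies slightly, we can adjust $w_2\pm w_3$, and then $w_4$, to keep all three fixed. So a fibre contains a curve, and the panel is not separated. Strict concavity of $\ln\tanh$ shows that the midpoints of short chords leave the fibre.

**Object values.** In (iii), use the points $w^0,w^1$ above as the payload, and let $x^\circ=(+1,-1)$. In (ii), use $w^0=(\alpha,\dots,\alpha)$, $w^1=-w^0$ and $x^\circ=(+1,\dots,+1)$. Given $x^\circ$, the most probable value is $+1$ under $w^0$ and $-1$ under $w^1$. The other value costs at least $c\Delta$ in regret.

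Each payload block has at least $d/2$ objects. By a Chernoff bound, with probability $1-o(1)$ a fixed positive fraction of every block shows $x^\circ$. Decode $\hat b_j$ by the majority of $\hat y_o$ over these objects. A wrong bit adds at least $c\pi\Delta/d=cK\varepsilon/d$ to $\mathrm{reg}$. Step 5 now applies with a larger $K$.

**Offsets.** In (iii), build the whole instance from the panel with two reliable sources. Make the offsets a new feature with weight $\beta_0$ and true value $1$. Add one block, of the size of a test block, with parameter $\beta_0(\alpha,\alpha)$. Its misfit term is at least $c\min\{1,|\beta_0-1|\}$. Replacing $\beta_0$ by $1$ changes every other misfit term by at most $C|\beta_0-1|$. Step 3 therefore holds with a larger exponent, and the other steps are unchanged. ∎

### B.5 Proof of Theorem 4

For one object, write $u=u_o^*$, $v=u_o(\beta)$, $z=v-u$ and $Q=Q_o$. Define
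$$J=z\cdot(\mathbb E_{p_v}\phi-\mathbb E_{p_u}\phi),\qquad M=z\cdot(\mathbb E_Q\phi-\mathbb E_{p_u}\phi).$$
Then $J=\mathrm{KL}(p_u\|p_v)+\mathrm{KL}(p_v\|p_u)$, which is positive unless $u=v$. At a fixed point, the first-order condition of the M-step in the direction $\beta-\beta^*$ reads
$$\sum_o\big(J_o-(1-\gamma)M_o\big)=0.\tag{8}$$

**Part (a).** Let $\lambda=\ln(1+L)/L\le1$. We show that $M\le(1+1/\lambda)J$. The hypothesis on $\gamma$ says that $(1-\gamma)(1+1/\lambda)<1$, so (8) then forces every $J_o$ to vanish.

Let $f(t)=\ln(1+e^t)$ and $D_i(t)=f(v_i+t)-f(v_i)-tf'(v_i)$. Under $p_v$ the coordinates of $\phi$ are independent. The Donsker–Varadhan inequality therefore gives
$$\lambda(M-J)=\lambda z\cdot(\mathbb E_Q\phi-\mathbb E_{p_v}\phi)\le\mathrm{KL}(Q\|p_v)+\sum_iD_i(\lambda z_i).$$
We have $\mathrm{KL}(Q\|p_v)=\mathrm{KL}(\Psi(u)\|\Psi(v))\le\mathrm{KL}(p_u\|p_v)$ and $\sum_iD_i(-z_i)=\mathrm{KL}(p_v\|p_u)$. So it suffices to prove $D_i(\lambda z_i)\le D_i(-z_i)$. The function $f''$ is even, so we may assume $z_i>0$.

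If $v_i\ge0$, then $f''(v_i+t)\le f''(v_i-t)$ for $t\ge0$. Hence $D_i(\lambda z_i)\le D_i(z_i)\le D_i(-z_i)$.

If $v_i<0$, then $z_i\le L$. Since $|f'''|\le f''$,
$$D_i(\lambda z_i)\le f''(v_i)(e^{\lambda z_i}-1-\lambda z_i),\qquad D_i(-z_i)\ge f''(v_i)(e^{-z_i}-1+z_i).$$
After division by $z_i^2$, the first parenthesis increases in $z_i$ and the second decreases. It is enough to compare them at $z_i=L$. There the required inequality is $1-e^{-L}\le\ln(1+L)$, which follows by integrating $e^{-t}\le1/(1+t)$.

**Part (b).** Put $\ell=\ln L$ and $q=1/(1+e)$. Give every object the parameter $u(t)=u+tz$, where
$$u=(L,1,1),\qquad u+z=(\ell,\ \ell+\sqrt\ell,\ 1).$$
The true weight is $t=0$. Let $t_1=(L-1)/(L-\ell)$, so that $u_1(t_1)=1$.

For $t\in[1,t_1]$ and large $L$, we have $u(t)\in[1,L]^3$ and $u_2(t)-u_1(t)-u_3(t)\ge\sqrt\ell-1$. The fitted posterior puts mass $1-o(1)$ on the value $x_2$, which is wrong with probability $q$. The Bayes rule does at least as well as source 1, which is wrong with probability at most $e^{-L}$. It also follows that $\mathbb E_Q\phi_1=1-q+o(1)$ throughout this interval.

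The EM update is $t\mapsto H_0^{-1}(H_1(t))$, where
$$H_0(t)=z\cdot\mathbb E_{p_{u(t)}}\phi,\qquad H_1(t)=z\cdot\big(\gamma\,\mathbb E_{p_u}\phi+(1-\gamma)\,\mathbb E_Q\phi\big).$$
The derivative of $H_0$ is a positive variance. That of $H_1$ is $(1-\gamma)$ times an average of conditional variances. So the update is nondecreasing in $t$.

At $t=1$, the first source contributes at most $Le^{-\ell}=1$ to $J$, so $J=(1+o(1))q\ell$. Also $M=(L-\ell)(q+o(1))+O(\ell)=(1+o(1))qL$. Since $1-\gamma\ge(1+\theta)\ell/L$,
$$H_0(1)-H_1(1)=J-(1-\gamma)M<0 .$$

At $t=t_1$, the fitted accuracy of source 1 is $1-q$. Since $\gamma\ge1/2$,
$$H_0(t_1)-H_1(t_1)=(L-\ell)(\gamma q+o(1))+O(\ell)>0 .$$
Both endpoints move inward. By monotonicity, EM maps $[1,t_1]$ into itself. ∎
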